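# A Short Proof of the Excess Risk Bounds for the Concordance Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** Survival models are usually trained with a smooth loss and judged by the concordance index (C-index). Nowak-Vila, Elgui and Robin (2023) showed that Fenchel–Young losses are consistent for the C-index when the conditional mean ranks individuals optimally. They also bounded the C-index excess risk by the $L^1$ error of the score and by the square root of the excess training risk. Their proof uses a reduction to binary classification, an inverse link function and a Bregman representation of the loss. We give a self-contained proof that uses none of the three. Its one step of convex analysis is to test the supremum defining the Fenchel conjugate at the midpoint of two conditional means. The first bound then holds under weaker assumptions, and the second with a smaller constant than originally stated. A separate argument identifies the optimal constants.

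## 1 INTRODUCTION

A risk score in survival analysis should be high for individuals whose event comes early. The C-index (Harrell et al., 1982) measures how often a random pair is ordered in this way. Because it is discontinuous in the score, one trains with a surrogate loss, and must then ask how much concordance is lost.

Nowak-Vila, Elgui and Robin (2023), henceforth NER, answer with two excess risk bounds (their Theorems 4.2 and 4.5) and an accompanying consistency theorem (their Theorem 4.1). They first recast ranking as classification of pairs and apply the formula for the regret relative to the Bayes classifier. They then turn the learned score into an estimate of the conditional mean through the derivative of a Fenchel conjugate. Finally, they control the error of that estimate by writing the excess training risk as a Bregman divergence.

The purpose of this paper is to show that the conditional mean need not be estimated in the proof. If a score misorders two individuals, their combined excess loss is already at least a constant times the squared difference of their mean survival times. This takes one substitution to prove, and averaging over pairs gives the bound. Our contributions are as follows:

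- We prove the $L^1$ bound in two displays, without a Bayes classifier. It becomes two-sided, and the reference score need not be optimal.
- We prove the surrogate bound from a midpoint inequality, without passing through the $L^1$ bound. The same inequality gives the smoothness of the loss.
- We give a direct proof of the only other theorem of NER, on non-crossing survival curves. All four theorems keep their original numbers.
- As a complement, not needed for these proofs, we find the best constants in both bounds.

**Related Work**

The closest proofs are those of NER and of Agarwal (2014, Corollary 12 and Theorem 13) for bipartite ranking. The latter builds on the regret formula of Clémençon et al. (2008) and the plug-in bound of Clémençon and Robbiano (2011). Bao and Takatsu (2025) treat general proper losses through midpoint Jensen gaps. All these surrogate bounds first control the distance between an estimate and its target, and only then turn to ranking. Our proof of the $L^1$ bound keeps the final triangle inequality of NER, so the saving there lies only in the steps before it.

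Our midpoint is taken between the targets of two different individuals. The ingredients of this idea are classical. Bounding the conditional regret of a wrong decision from below is the calibration method of Zhang (2004) and Bartlett et al. (2006). Calauzènes et al. (2013) use regret bounds for misordered pairs in document ranking, and Nowak-Vila et al. (2019) compute calibration functions through Bregman divergences. Lemma 4.4 is a quantitative form of the monotonicity of subgradients, and we claim no novelty for it as a fact of convex analysis. Fenchel–Young losses are developed in Blondel et al. (2020).

## 2 SETTING AND BACKGROUND

### 2.1 Survival Analysis

An individual has covariates $X\in\mathcal X$ and an event time $T\ge 0$. Given $X=x$, the time $T$ has density $\mu(t|x)$, survival function $S(t|x)$ and finite mean
$$m(x)=\int_0^\infty S(t|x)\,dt>0 .$$
Under right-censoring at a continuous time $T_c$, we observe $U=\min(T,T_c)$ and $\Delta=1(T_c\ge T)$. Write $G(t)=\mathbb P\{T_c>t\}$. As inverse probability weighting requires, $T_c$ is independent of $(X,T)$ and $G(T)>0$ almost surely. The uncensored case is $\Delta=G=1$.

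Throughout, $(X',T')$ is an independent copy of $(X,T)$, and a score is a measurable function $\mathcal X\to\mathbb R$.

### 2.2 Concordance Index

Let $H(z)=1(z>0)+\frac12 1(z=0)$ and $\delta f=f(X')-f(X)$. The C-index and its optimal value are
$$C(f)=\mathbb E\{H(\delta f)\mid T>T'\},\qquad C^\star=\sup_f C(f).$$
Define the antisymmetric function $w(x,x')=2\,\mathbb P\{T>T'\mid x,x'\}-1$, and put $W=w(X,X')$. By symmetry, $\mathbb P\{T>T'\}=\mathbb E H(\delta f)=\frac12$. Conditioning on $(X,X')$ therefore gives
$$C(f)=\mathbb E\{(1+W)H(\delta f)\}=\tfrac12+\mathbb E\{W H(\delta f)\}. \tag{1}$$

**Ties.** We give a tie the customary half credit, whereas NER write $C_<(f)=\mathbb P\{\delta f>0\mid T>T'\}$. We have $C_<\le C$, with equality when $\mathbb P\{\delta f=0\}=0$. Our optimality statements and upper bounds on the excess risk thus hold for $C_<$ whenever the evaluated score has no ties.

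Some such convention is necessary. Let $X$ be uniform on $[0,1]$ and independent of $T$, so that $w=0$ and $m$ is constant. Then $C_<$ equals $0$ for constant scores and $\frac12$ for $x\mapsto\eta x$, however small $\eta>0$ is. All four theorems would therefore fail for $C_<$ with tied scores.

### 2.3 Fisher Consistency

The losses below learn a function $f$ that increases with survival time, so the associated risk score is $-f$. NER leave this change of sign implicit. A risk $\mathcal R$ is *Fisher consistent* on a family of models if, for each model in the family, every minimizer $f$ of $\mathcal R$ satisfies $C(-f)=C^\star$.

## 3 MAXIMIZERS OF THE C-INDEX

Following NER, call $f^\star$ an *optimal risk ordering* if $w(x,x')\ge0$ whenever $f^\star(x)\le f^\star(x')$. By antisymmetry, $\delta f^\star$ then has the sign of $W$ whenever $W\neq0$. Hence
$$WH(\delta f^\star)=\max(W,0)\ge WH(\delta f)$$
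for every $f$, and (1) gives $C(f^\star)=C^\star$. We use two of their families of models.

**Assumption A.** For each $x,x'$, the difference $S(\cdot|x)-S(\cdot|x')$ does not change sign.

**Assumption B.** The score $-m$ is an optimal risk ordering.

**Theorem 3.1.** *Assumption A implies Assumption B, and hence $C(-m)=C^\star$.*

The proof is in Appendix A.

## 4 CONSISTENCY AND EXCESS RISK BOUNDS

We first describe the losses and then state the bounds. The proofs are in Appendix B.

### 4.1 Estimation Procedure

Let $\Omega$ be twice differentiable on a closed interval $\mathcal C\supseteq\mathbb R_+$, with $\Omega''\ge1/\gamma^2$ for some $\gamma>0$. Since $\Omega$ grows at least quadratically, the supremum
$$\Omega^*(v)=\sup_{u\in\mathcal C}\{vu-\Omega(u)\}$$
is finite and attained for every real $v$. The Fenchel–Young loss and its weighted risk are
$$\ell(v,t)=\Omega^*(v)-vt,\qquad \mathcal R(f)=\mathbb E\,\frac{\Delta\,\ell(f(X),U)}{G(U)},$$
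where the expectation is taken conditionally on $X$ first. We assume that $\mathcal R^\star=\inf_f\mathcal R(f)$ is finite, so that the excess risk is defined. By (4) below, this amounts to $\mathbb E\,\Omega(m(X))<\infty$.

**Theorem 4.1 (Consistency).** *The loss $\ell(\cdot,t)$ is convex and smooth, with a Lipschitz derivative, and $\mathcal R$ is convex. A score $f$ minimizes $\mathcal R$ if and only if $f(X)=\Omega'(m(X))$ almost surely. In particular, $\mathcal R$ is Fisher consistent under Assumption B.*

### 4.2 Excess Risk Bounds

Both bounds rest on the following condition of NER on a reference score $g$:
$$|w(x,x')|\le L\,|g(x)-g(x')|\qquad\text{for all }x,x'. \tag{2}$$

**Theorem 4.2 ($L^1$ bound).** *If $g$ satisfies (2), then every score $f$ satisfies*
$$|C(g)-C(f)|\le 2L\,\mathbb E|f(X)-g(X)| .$$

Taking for $g$ an optimal risk ordering gives the theorem of NER. For the second bound, we need the excess loss of predicting $v$ for an individual whose mean is $u$.

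**Definition 4.3 (Fenchel–Young gap).** For $v\in\mathbb R$ and $u\in\mathcal C$, let
$$D(v,u)=\Omega^*(v)+\Omega(u)-vu\ \ge 0 .$$

**Lemma 4.4 (Midpoint inequality).** *For all $v,v'\in\mathbb R$ and $u,u'\in\mathcal C$,*
$$D(v,u)+D(v',u')\ \ge\ \frac{(u-u')^2}{4\gamma^2}-\frac{(v-v')(u-u')}{2}. \tag{3}$$

When the predictions are tied or in the wrong order, the last term can be dropped. Averaging over such pairs gives the surrogate bound.

**Theorem 4.5 (Surrogate bound).** *Under Assumption B, if $g=-m$ satisfies (2), then every score $f$ satisfies*
$$C^\star-C(-f)\le 2\sqrt2\,L\gamma\,\sqrt{\mathcal R(f)-\mathcal R^\star}.$$

NER state this bound with $4L\gamma$, and specify in its proof that $L$ refers to $m$. Their supplement restates both bounds with halved constants, but its argument works with the unconditional concordance probability, which is half of the index.

Avoiding the link function also removes a boundary problem. For $\Omega(u)=u^2/2$ on $\mathcal C=\mathbb R_+$, the map $(\Omega^*)'(v)=\max(v,0)$ is not injective. It can change the C-index, and the Bregman representation fails as an identity for $v<0$. Inequality (3) needs no adjustment in this case.

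**Optimal constants.** The next result is a complement, and none of the theorems depends on it. Its longer proof does use the link function.

**Proposition 4.6.** *The constant $2$ in Theorem 4.2 is optimal, even when $g$ is an optimal risk ordering. The constant $2\sqrt2$ in Theorem 4.5 can be replaced by $\sqrt{8/3}$, which is optimal.*

## References

Agarwal, S. (2014). Surrogate regret bounds for bipartite ranking via strongly proper losses. *JMLR*, 15:1653–1674. Numbering as in arXiv:1207.0268.

Bao, H. and Takatsu, A. (2025). Proper losses regret at least 1/2-order. *JMLR*, 26. arXiv:2407.10417.

Bartlett, P. L., Jordan, M. I. and McAuliffe, J. D. (2006). Convexity, classification, and risk bounds. *JASA*, 101:138–156.

Blondel, M., Martins, A. F. T. and Niculae, V. (2020). Learning with Fenchel–Young losses. *JMLR*, 21. arXiv:1901.02324.

Calauzènes, C., Usunier, N. and Gallinari, P. (2013). Calibration and regret bounds for order-preserving surrogate losses in learning to rank. *Machine Learning*, 93.

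Clémençon, S., Lugosi, G. and Vayatis, N. (2008). Ranking and empirical minimization of U-statistics. *Annals of Statistics*, 36:844–874.

Clémençon, S. and Robbiano, S. (2011). Minimax learning rates for bipartite ranking and plug-in rules. *ICML*.

Harrell, F. E., Califf, R. M., Pryor, D. B., Lee, K. L. and Rosati, R. A. (1982). Evaluating the yield of medical tests. *JAMA*, 247:2543–2546.

Nowak-Vila, A., Bach, F. and Rudi, A. (2019). A general theory for structured prediction with smooth convex surrogates. arXiv:1902.01958.

Nowak-Vila, A., Elgui, K. and Robin, G. (2023). A statistical learning take on the concordance index for survival analysis. *AISTATS*. arXiv:2302.12059.

Rüschendorf, L. (2009). On the distributional transform, Sklar's theorem, and the empirical copula process. *Journal of Statistical Planning and Inference*, 139:3921–3927.

Zhang, T. (2004). Statistical analysis of some multi-category large margin classification methods. *JMLR*, 5:1225–1251.

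# Supplementary Materials

**Outline.** Appendix A treats Section 3, and Appendix B treats Section 4. The proofs of the four theorems end with B.4 and use only elementary calculus and probability.

## A PROOF OF RESULTS FROM SECTION 3

### A.1 Proof of Theorem 3.1

Suppose $m(x)\ge m(x')$. The continuous function $S(\cdot|x)-S(\cdot|x')$ has a nonnegative integral and does not change sign, so it is nonnegative. Therefore
$$\mathbb P\{T>T'\mid x,x'\}=\int_0^\infty S(t|x)\,\mu(t|x')\,dt\ \ge\int_0^\infty S(t|x')\,\mu(t|x')\,dt=\tfrac12 .\qquad\blacksquare$$

## B PROOF OF RESULTS FROM SECTION 4

### B.1 Proof of Lemma 4.4

Substitute $\bar u=(u+u')/2$ in the suprema defining $\Omega^*(v)$ and $\Omega^*(v')$, and add:
$$D(v,u)+D(v',u')\ \ge\ \big[\Omega(u)+\Omega(u')-2\Omega(\bar u)\big]-\frac{(v-v')(u-u')}{2}.$$
The bracket is at least $(u-u')^2/(4\gamma^2)$, because $\Omega(u)-u^2/(2\gamma^2)$ is convex. $\blacksquare$

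### B.2 Proof of Theorem 4.1

**Minimizers.** We have $U=T$ when $\Delta=1$, and $\mathbb E\{\Delta\mid X,T\}=G(T)$. Since $\ell$ is affine in $t$,
$$\mathbb E\Big\{\frac{\Delta\,\ell(f(X),U)}{G(U)}\,\Big|\,X\Big\}=\ell(f(X),m(X))=D(f(X),m(X))-\Omega(m(X)). \tag{4}$$
The gap $D(v,m(x))$ vanishes exactly when $m(x)$ maximizes the concave function $u\mapsto vu-\Omega(u)$. As $m(x)>0$ is interior to $\mathcal C$, this means $v=\Omega'(m(x))$. This identifies the minimizers and shows that
$$\mathcal R(f)-\mathcal R^\star=\mathbb E\,D(f(X),m(X)). \tag{5}$$
Since $\Omega'$ is strictly increasing, every minimizer satisfies $C(-f)=C(-m)$. Under Assumption B, this value is $C^\star$.

**Convexity and smoothness.** As a supremum of affine functions, $\Omega^*$ is convex, and hence so are $\ell(\cdot,t)$ and $\mathcal R$. Let $u_v$ attain the supremum at $v$, so that $D(v,u_v)=0$. Inequality (3) and the definition of $\Omega^*$ give, respectively,
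$$|u_v-u_{v'}|\le2\gamma^2|v-v'|,\qquad u_v(v'-v)\le\Omega^*(v')-\Omega^*(v)\le u_{v'}(v'-v).$$
Thus $\Omega^*$ is differentiable, with Lipschitz derivative $v\mapsto u_v$. $\blacksquare$

### B.3 Proof of Theorem 4.2

Put $a=\delta g$ and $b=\delta f$. Since $H(a)=H(b)$ when $ab>0$, (1) and (2) give
$$|C(g)-C(f)|=\big|\mathbb E\{W(H(a)-H(b))\}\big|\le L\,\mathbb E\{|a|\,1(ab\le0)\}. \tag{6}$$
The theorem follows by taking expectations in
$$|a|\,1(ab\le0)\le|a-b|\le|f(X)-g(X)|+|f(X')-g(X')|.\qquad\blacksquare$$

### B.4 Proof of Theorem 4.5

Apply (6) to the scores $-m$ and $-f$, so that $a=m(X)-m(X')$ and $b=f(X)-f(X')$. By (3),
$$a^2\,1(ab\le0)\le4\gamma^2\big[D(f(X),m(X))+D(f(X'),m(X'))\big].$$
Since $C(-m)=C^\star$, the Cauchy–Schwarz inequality and (5) yield
$$C^\star-C(-f)\le L\sqrt{\mathbb E\{a^2\,1(ab\le0)\}}\le L\sqrt{8\gamma^2\,(\mathcal R(f)-\mathcal R^\star)}.\qquad\blacksquare$$

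### B.5 Proof of Proposition 4.6

**Upper bound.** We may assume $\mathcal R(f)<\infty$. Let $h(x)=u_{f(x)}=(\Omega^*)'(f(x))$ and $e=m-h$. Optimality of $u_{f(x)}$ on $\mathcal C$ gives $(f-\Omega'(h))\,e\le0$ pointwise. Hence
$$D(f,m)=\Omega(m)-\Omega(h)-fe\ \ge\ \Omega(m)-\Omega(h)-\Omega'(h)e\ \ge\ \frac{e^2}{2\gamma^2}.$$
By (5), $\mathbb E\,e(X)^2\le2\gamma^2(\mathcal R(f)-\mathcal R^\star)$.

Take $a,b$ as in B.4 and set $s=H(a)-H(b)$, so that $as\ge0\ge bs$. Because $h$ is a non-decreasing function of $f$, we also have $(h(X)-h(X'))\,s\le0$. Exchanging $X$ and $X'$ changes the sign of $s$, so
$$C^\star-C(-f)\le L\,\mathbb E\{as\}\le L\,\mathbb E\{(e(X)-e(X'))s\}=2L\,\mathbb E\{e(X)(\rho_m(X)-\rho_f(X))\},$$
where $\rho_g(x)=\mathbb E\,H(g(x)-g(X'))-\frac12$.

We use the following standard fact (Rüschendorf, 2009). If $Y$ has distribution function $F$, and $V$ is independent of $Y$ and uniform on $[0,1]$, then $(1-V)F(Y-)+VF(Y)$ is uniform on $[0,1]$. For $Y=g(X)$, the conditional mean of this variable given $Y$ is $\rho_g(X)+\frac12$. Hence $\mathbb E\,\rho_g(X)^2\le\frac1{12}$, and Cauchy–Schwarz gives
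$$C^\star-C(-f)\le\frac{4L}{\sqrt{12}}\sqrt{\mathbb E\,e(X)^2}\le\sqrt{8/3}\;L\gamma\sqrt{\mathcal R(f)-\mathcal R^\star}.$$

**Lower bounds.** Let $X$ and $\varepsilon$ be independent and uniform on $[0,1]$ and $[-\frac12,\frac12]$, respectively. For a measurable function $z$ with $|z|\le1$ and for $0<\eta<\frac12$, set
$$T=1+\eta z(X)+\varepsilon,\qquad f=1-\eta^2z .$$
Then $m=1+\eta z$, and the triangular law of $\varepsilon-\varepsilon'$ gives $W=2a-a|a|$. Thus Assumption B holds, and $-m$ satisfies (2) with $L=2$. Since $f$ reverses the order of $m$, as $\eta\to0$ we have
$$C^\star-C(-f)=\mathbb E|W|=2\eta\,\mathbb E|z(X)-z(X')|+O(\eta^2).$$

For $z(x)=1(x\le q)$ with $0<q<1$, we have $\mathbb E|z(X)-z(X')|=2q(1-q)$ and $\mathbb E|f-m|=(\eta+\eta^2)q$. The ratio of $C^\star-C(-f)$ to $L\,\mathbb E|f-m|$ therefore tends to $2(1-q)$, which is arbitrarily close to $2$.

For $z(x)=x-\frac12$ and $\Omega(u)=u^2/2$ on $\mathbb R$, we have $\gamma=1$, $\mathbb E|z(X)-z(X')|=\frac13$ and $\mathcal R(f)-\mathcal R^\star=(\eta+\eta^2)^2/24$. The ratio of $C^\star-C(-f)$ to $L\gamma\sqrt{\mathcal R(f)-\mathcal R^\star}$ therefore tends to $\sqrt{24}/3=\sqrt{8/3}$. $\blacksquare$
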